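# A Nearly Tight Lower Bound for Minimizing Convex Lipschitz Functions by Isotropic Mutation and Fitness-Based Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known lower bounds for general classes of evolution strategies in $\mathbb R^n$ give $\Omega(n)$ evaluations per halving of the distance from the optimum, however badly the function is conditioned. We consider all algorithms that create each search point by an isotropic mutation of an earlier one, choosing parents and mutation lengths from the observed fitness values. Population size, memory, selection and adaptation are otherwise unrestricted.

For large $n$ and every accuracy $\varepsilon$ between $2^{-n^{1/10}}$ and a small constant, we give an explicit nonsmooth convex 1-Lipschitz function and a start point within distance 1 of an optimum on which every such algorithm needs, with high probability,
$$\Omega\big((n/\log n)\cdot\varepsilon^{-2+O(1/\log n)}\big)$$
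evaluations. This is nearly tight: a (1,2) evolution strategy with a fixed mutation length, chosen from $n$ and $\varepsilon$, needs $O(n/\varepsilon^2)$ expected evaluations on every convex 1-Lipschitz function from such a start. If line recombination with arbitrary real coefficients is allowed, polynomially many evaluations in $n$ and $\log(1/\varepsilon)$ suffice. At $\varepsilon=2^{-n^{1/10}}$, recombination thus saves a factor of $2^{\Omega(n^{1/10})}$.

## 1 Introduction

Convex functions are the standard tractable class in continuous optimization. Call $(f,x_0)$ a *convex instance* if $f\colon\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz and has a minimizer within distance 1 of $x_0$. Call $x$ *$\varepsilon$-optimal* if $f(x)\le\min f+\varepsilon$. Such a point can be found with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ (Grötschel, Lovász, and Schrijver (1988)).

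Jägersküpper (2002) proposed to judge evolution strategies (ES) by the standards of classical algorithm theory. By these standards, a basic question is whether mutation and selection can also solve convex instances in polynomial time. We show that isotropic mutation cannot, and we determine its cost up to a small factor.

The general (1+1) ES of that paper leaves the selection rule and the adaptation rule open. We leave both open and also allow any population.

**Initialization.** The start point $x_0$ is evaluated: $y_0:=f(x_0)$.

**Evolution loop.** For $v=1,2,\dots$:

1. From $y_0,\dots,y_{v-1}$ and its own random choices, the algorithm determines a parent $\pi(v)<v$ and a scaling factor $\sigma_v>0$.
2. An independent vector $z_v$ is drawn uniformly from the sphere of radius $\sqrt n$.
3. The mutant $x_v:=x_{\pi(v)}+\sigma_vz_v$ is generated.
4. The value $y_v:=f(x_v)$ is reported to the algorithm.

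**Definition 1.** An algorithm of this form, with measurable rules in Step 1, is called *mutation-only*. Its runtime is the number of steps until it generates an $\varepsilon$-optimal point.

The rules may be tailored to $f$ and $x_0$. Since $\sigma_v$ may be random, every isotropic distribution is covered, including the Gaussian. The class contains the $(\mu+\lambda)$ ES and the $(\mu,\lambda)$ ES with the 1/5-rule or with self-adaptation of a scalar step size. It also contains simulated annealing with any schedule, island models, and iterated local search built from isotropic steps. It does not contain methods that inspect or reuse the direction of a mutation, such as line search, recombination, cumulative step-size adaptation, or covariance matrix adaptation.

Jägersküpper (2002) proved that the elitist (1+1) ES needs $\Omega(n)$ expected steps to halve its distance from the optimum of $\text{Sphere}(x)=|x|^2$, whatever the adaptation, and that the 1/5-rule attains this bound. The lower bound was extended to general isotropic sampling (Jägersküpper (2007)) and to comparison-based algorithms (Teytaud and Gelly (2006)). These results amount to $\Omega(n\log(1/\varepsilon))$ and are compatible with polynomial time.

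The effect of conditioning has been studied for specific elitist rules. Jägersküpper (2006) determined it for the 1/5-rule on certain ellipsoids. Morinaga, Fukuchi, Sakuma, and Akimoto (2022) and He (2026) give runtime guarantees for success-based rules on smooth functions.

For unrestricted algorithms with exact function values, lower bounds on convex instances are due to Kerger (2026) in the deterministic case and to Zhang, Zhang, Qi, and Lin (2026) in the randomized case. At coarse accuracies such bounds overlap with ours, but they can never exceed a polynomial in $n$ and $\log(1/\varepsilon)$.

On $\{0,1\}^n$, the analogue of Definition 1 is the unary unbiased model of Lehre and Witt (2012). There recombination is known to help, both on constructed functions (Jansen and Wegener (2001)) and in black-box complexity (Doerr et al. (2011)). Brandenberger, Doron-Arad, and Mossel (2026) show that recombination can be necessary with specially designed operators. We know of no earlier superpolynomial lower bound for all mutation-only algorithms on a convex function.

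Our main result, Theorem 2, is the lower bound stated in the abstract, for large $n$ and $2^{-n^{1/10}}\le\varepsilon\le\varepsilon_0$. For polynomially small $\varepsilon$ it reads $\Omega(n/(\varepsilon^2\log n))$. Theorems 3 and 4 are the two upper bounds. They are much easier and serve to put the lower bound in context.

The hard function is a sum of cones of decreasing steepness on disjoint blocks of coordinates. Informally, the steep blocks act as noise that hides the flat ones. An algorithm can try to remove this noise by re-optimizing the steep blocks after each large mutation, or to average it out over many mutants. We handle all such strategies by a change of variables. It erases the influence of one block on the reported values, and it moves the steeper blocks so that every reported value stays exactly the same.

Three ingredients have precedents. Layered subspaces were used by Blanchard (2024) for $\varepsilon^{-2+o(1)}$ bounds on feasibility problems with nearly linear memory; his model and proof are different. Slowly varying shifts of small cost come from statistical mechanics (e.g. Pfister (1981)). Family trees are a standard tool for populations (Witt (2006)).

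Section 2 introduces the function, and Section 3 decomposes the family tree. Sections 4 and 5 construct the change of variables. The theorems follow in Section 6. Two calculations are placed in appendices.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Throughout the lower-bound proof, $n$ is sufficiently large.

## 2 Isotropic mutations and CONES

Let $k\ge1$, $M>1$, $d:=\lfloor n/(4(k+1))\rfloor$ and $m:=(k+1)d$. Split the first $m$ coordinates of $x$ into *blocks* $x^0,\dots,x^k\in\mathbb R^d$, and put
$$\text{Cones}(x):=\sum_{j=0}^k a_j|x^j|,\qquad a_j:=M^{-j}.$$

Until the end of the proof of Theorem 1 we consider $T$ steps on Cones, from a start point whose blocks are all nonzero. Almost surely, all later blocks are nonzero too. Write $R_v^i:=|x_v^i|$ and $\hat x_v^i:=x_v^i/R_v^i$. By conditioning on its random choices we may take the algorithm to be deterministic. We extend its rules measurably to all real sequences of reports.

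The parameters are tied together by
$$M^2=KB,\qquad 2\le B\le n^{1/4},\qquad k\le n^{1/10},\qquad C_0(k+1)\ln(nT)\le b\le n^{1/4}.\tag{1}$$
Here $K$ and $C_0$ are large absolute constants fixed in Section 6. The constants in Lemmas 1–6 do not depend on them. With $\delta:=\sqrt{b/d}$, condition (1) gives $B\delta=o(1)$ and $b=o(\sqrt d)$. It remains true if $T$ is decreased.

The last $n-m$ coordinates do not affect the fitness, so we drop them. The remaining part of $z_v$ has density
$$q(z)\propto(1-|z|^2/n)_+^{(n-m-2)/2}$$
on $\mathbb R^m$. For $\rho:=|z|^2/n\le1/2$, the Hessian of $-\ln q$ is at most $I/(1-\rho)+2zz^{\mathsf T}/(n(1-\rho)^2)$, which is at most $6I$. Hence
$$\ln q(z')\ge\ln q(z)+\langle\nabla\ln q(z),z'-z\rangle-3|z'-z|^2\qquad\text{if }|z|^2,|z'|^2\le n/2.\tag{2}$$

The map $\pi$ makes $\{0,\dots,T\}$ a rooted tree. A *pair* $(u,v)$ always consists of a node $v$ and a proper ancestor $u$ of $v$. Let $(u,v]$ be the path between them without $u$, and let $s(u,v):=\sum_{e\in(u,v]}\sigma_e^2$, with $s(u,u):=0$.

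**Definition 2.** A pair $(u,v)$ with $s=s(u,v)$ is *$i$-typical* if
$$\Big|R_v^i-\sqrt{(R_u^i)^2+ds}\Big|\le\sqrt{bs}\qquad\text{and}\qquad|x_v^i-x_u^i|\le2\sqrt{ds}.$$
It is *$i$-young* if at most $B^i$ of the nodes $1,\dots,v$ are proper descendants of $u$.

For $1\le j\le k+1$, let $\mathcal G_j$ be the event that

- $|z_v|^2\le n/3$ for all $v$;
- every pair $(\pi(v),v)$ is $i$-typical for all $i\le k$;
- for each $i<j$, every $i$-young pair is $i$-typical.

Along a typical pair, block $i$ moves as it would without selection. Such a pair satisfies
$$R_v^i\ge(1-\delta)\sqrt{(R_u^i)^2+ds}\qquad\text{and}\qquad R_v^i\ge\sqrt{1-\delta^2}\,R_u^i.\tag{3}$$
The second bound uses the Cauchy–Schwarz inequality $\sqrt{R^2+ds}\ge\sqrt{1-\delta^2}\,R+\delta\sqrt{ds}$.

Our aim is to show that $\mathcal G_{k+1}$ is very likely. The starting point is the following lemma, proved in Appendix A.

**Lemma 1.**

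(a) $\mathsf P\{\neg\mathcal G_1\}\le CnTe^{-b/256}$.

(b) *Suppose that each report $y_v$, $v\ge1$, is replaced by a measurable function of the earlier reports and of the blocks other than $j$ of $x_0,\dots,x_v$. Then, with probability at least $1-CT^2e^{-b/256}$, all pairs are $j$-typical.*

## 3 Decomposing the family tree

Write $u\wedge v$ for the lowest common ancestor. A set of nodes is *closed* if it contains the root and is closed under $\wedge$. Let $A$ be closed, and let $\Gamma$ be a component of the tree with $A$ removed. At most one node of $A$ has its parent in $\Gamma$, since two such nodes would have their lowest common ancestor in $\Gamma$. If this node exists, we call it the *exit* of $\Gamma$.

**Lemma 2.** *Every rooted tree on $\{0,\dots,T\}$ has closed sets $A_0\supseteq A_1\supseteq\cdots$ with the following properties.*

- *$A_0$ contains all nodes, and $A_i=\{0\}$ if $i\ge1$ and $B^i\ge T$.*
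- *Every component of the tree without $A_i$ has at most $B^i$ nodes.*
- *Every component $\Gamma$ of the tree without $A_{i+1}$ contains at most $2|\Gamma|/B^i$ nodes of $A_i$.*

*Proof.* For $i=0$ the claims are trivial. For $i\ge1$ we obtain $A_i$ from $A_{i+1}$ by the usual greedy cutting. In each component $\Gamma$, repeatedly take a deepest node whose remaining subtree in $\Gamma$ has more than $B^i$ nodes, mark it, and delete that subtree. This gives $p\le|\Gamma|/B^i$ marks, whose removal leaves components of at most $B^i$ nodes. Add the marks, together with all lowest common ancestors among the marks and the exit. These are at most $2p$ new nodes, all in $\Gamma$.

To see that $A_i$ is closed, let $v\in\Gamma$ be new and let $v'\in A_i\setminus\Gamma$. If $v'$ lies at or below the exit $w$, then $v\wedge v'=v\wedge w\in A_i$. Otherwise $v\wedge v'=u\wedge v'$, where $u\in A_{i+1}$ is the parent of the highest node of $\Gamma$. If $v'$ is old we are done. If it is new, apply the same argument to $v'$ and $u$. □

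We fix one such choice for every tree. The sets $A_i$ are then functions of the complete sequence of reports. A pair is *$i$-direct* if no node strictly between its ends belongs to $A_i$. An $i$-direct pair is also $(i+1)$-direct.

**Lemma 3.** *Assume $\mathcal G_{i+1}$, and let $(u,v)$ be a pair with $s=s(u,v)$.*

(a) *If the pair is $i$-direct, it is a concatenation of at most four $i$-typical pairs. In particular, $|x_v^i-x_u^i|\le4\sqrt{ds}$.*

(b) *If it is $(i+1)$-direct, then $R_v^i\ge\frac12\sqrt{(R_u^i)^2+ds}$.*

*Proof.* (a) Let $u'$ be the child of $u$ on the path. We may assume $u'\ne v$. Then $u'$ lies in a component $\Gamma$ of the tree without $A_i$, and $v$ lies in $\Gamma$ or is its exit. If there is no exit below $u'$, all descendants of $u'$ lie in $\Gamma$, so $(u',v)$ is $i$-young.

Otherwise let $w$ be the exit and $p:=v\wedge w$. The node $p$ is created no later than $w$. At that time all descendants of $u'$ lie in $\Gamma\cup\{w\}$, so $(u',p)$ is $i$-young unless $u'=p$. If $p\ne v$, the child $p'$ of $p$ towards $v$ lies in $\Gamma$ and has no exit below it. So $(p',v)$ is $i$-young unless $p'=v$.

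Thus the path consists of at most two edges and two young pairs. The distance bound follows by Cauchy–Schwarz.

(b) The inner nodes of the path lie in one component of the tree without $A_{i+1}$. By Lemma 2, at most $2B$ of them belong to $A_i$. By (a), the path is a concatenation of at most $4(2B+1)\le10B$ typical pairs. Iterate the first bound in (3) and use $(1-\delta)^{10B}\ge1/2$. □

The sets $A_i$ are known only at the end of the run. We therefore need a small family of regions whose membership can be decided during the run.

A *label* is a triple $(u,I,w)$ consisting of a node $u$, an interval $I\subseteq\{1,\dots,T\}$ and $w\in\{1,\dots,T,\infty\}$. Its *region* $Q$ consists of the proper descendants $v$ of $u$ such that $(u,v]$ begins with a node of $I$ and $v$ is not a proper descendant of $w$. There are at most $CT^4$ labels. Whether $v\in Q$ depends only on $\pi(1),\dots,\pi(v)$.

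We call $Q$ a *$j$-patch* with *top* $u$ if $u\in A_j$ and $Q\cap A_j=\{w\}$, where $\{\infty\}$ is read as the empty set. Put $\bar Q:=Q\cup\{u\}$. All pairs in $\bar Q$ are then $j$-direct.

Let $Q$ be a $j$-patch and $i<j$. Summing the last bound of Lemma 2 over the indices $i,\dots,j-1$ gives
$$|Q\cap A_i|\le1+4|Q|/B^i.$$
Moreover, $Q$ splits into $i$-patches as follows. Since $A_i$ is closed, a subtree that meets $A_i$ has a unique highest node of $A_i$. For each $u'\in\bar Q\cap A_i$, divide its children in $Q$ into consecutive groups, each containing exactly one child whose subtree meets $A_i$. Use a single group if there is no such child. Each group defines an $i$-patch with top $u'$.

These patches partition $Q$, and there are at most $2|Q\cap A_i|+1$ of them. We call them the $i$-patches of $Q$. With $N:=|Q|+B^j$,
$$\text{both }|Q\cap A_i|\text{ and the number of }i\text{-patches of }Q\text{ are at most }8N/B^i.\tag{4}$$

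## 4 Hiding a perturbation in one block

A *field* assigns to each node a real number or a vector in a Hilbert space.

**Definition 3.** A field $\psi$ is *$j$-causal* if each $\psi_v$ is a measurable function of $y_0,\dots,y_{v-1}$ and of the blocks $j,\dots,k$ of $x_0,\dots,x_v$.

Let $Q$ be a $j$-patch with label $(u,I,w)$, and let $i\le j$. A field $\varphi$ is *$(i,\alpha)$-regular on $Q$* if it vanishes on $(\bar Q\cap A_i)\setminus\{w\}$ and
$$|\varphi_v-\varphi_{v'}|\le\alpha\sqrt{s(v',v)}$$
for all $i$-direct pairs $(v',v)$ in $\bar Q$.

Let $Q$ be a $j$-patch and $i<j$. Let $\varphi$ be a real field on $\bar Q$ that vanishes at the top; think of it as an error in the reported values. We cancel it on $A_i$ by moving block $i$ radially, and we interpolate this movement elsewhere.

The *shift* $H$ of block $i$ for $\varphi$ is defined on $\bar Q\cap A_i$ by
$$h_v:=-\varphi_v/a_i,\qquad H_v:=h_v\hat x_v^i.$$
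On an $i$-patch of $Q$ with label $(u',I',w')$ it is defined by
$$H_v:=H_{u'}+\frac{s(u',v\wedge w')}{s(u',w')}\,(H_{w'}-H_{u'}),$$
and by $H_v:=H_{u'}$ if $w'=\infty$. This does not depend on how the children were grouped.

The error that remains is the *residual* $\varphi'$. We also need its linearization $\mathcal L_i\varphi$:
$$\varphi'_v:=\varphi_v+a_i\big(|x_v^i+H_v|-R_v^i\big),\qquad(\mathcal L_i\varphi)_v:=\varphi_v+a_i\langle\hat x_v^i,H_v\rangle.$$

**Lemma 4.** *For every block $i$ and node $u'$ there is an $i$-causal field $\Psi^{i,u'}$, with values in a separable Hilbert space, such that the following holds.*

*On $\mathcal G_{i+1}$, this field is $(i,C)$-regular on every $i$-patch with top $u'$.*

*Assume $\mathcal G_j$ and $i<j$. Let $\varphi$ be a real field that is $(i+1,\alpha)$-regular on a $j$-patch $Q$, with $\gamma:=\alpha/a_i\le\sqrt b$. Then:*

(a) *On $\bar Q\cap A_i$ we have $|h_v|\le2\gamma R_v^i/\sqrt d\le R_v^i/2$. Every $i$-patch $Q'$ of $Q$ satisfies*
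$$\sum_{v\in Q'}|H_v-H_{\pi(v)}|^2/\sigma_v^2\le(17\gamma)^2.$$

(b) *The residual $\varphi'$ vanishes on $\bar Q\cap A_i$ and is $(i,C_1\alpha)$-regular on $Q$, for an absolute constant $C_1\ge1$. Also $x_v^i+H_v\ne0$ on $Q$.*

(c) *For every $i$-patch $Q'$ of $Q$, with top $u'$, there is a vector $Z$ with $|Z|\le Ca_i\gamma^2/\sqrt d$ such that*
$$\varphi'_v-(\mathcal L_i\varphi)_v=\langle Z,\Psi_v^{i,u'}\rangle\qquad\text{for all }v\in\bar Q'.$$

*Proof of (a).* For $v\in Q$, let $p$ be its nearest proper ancestor in $A_{i+1}$. Then $p\in\bar Q\setminus\{w\}$, so $\varphi_p=0$. Lemma 3(b) gives
$$|\varphi_v|\le\alpha\sqrt{s(p,v)}\le2\alpha R_v^i/\sqrt d.$$
This proves the first claim.

Let $Q'$ have label $(u',I',w')$. The second claim is trivial if $w'=\infty$, so let $s:=s(u',w')$. Nonzero vectors satisfy $|\hat x-\hat x'|\le2|x-x'|/|x|$. With Lemma 3(a) we obtain
$$|H_{w'}-H_{u'}|\le|h_{w'}-h_{u'}|+|h_{u'}|\,|\hat x_{w'}^i-\hat x_{u'}^i|\le17\gamma\sqrt s.$$
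The increment $H_v-H_{\pi(v)}$ equals $(H_{w'}-H_{u'})\sigma_v^2/s$ on $(u',w']$ and is zero elsewhere in $Q'$. So the sum equals $|H_{w'}-H_{u'}|^2/s$. □

The fields $\Psi^{i,u'}$ are constructed in Appendix B, where (b) and (c) are proved. Part (c) deals with the main obstacle, namely that the shift depends on decisions the algorithm makes later. In (c), this dependence is confined to the short vector $Z$, while $\Psi^{i,u'}$ is causal and does not depend on $\varphi$.

## 5 Hiding a perturbation in multiple blocks

The residual left by block $j-1$ is passed to block $j-2$, and so on. Since $A_0$ contains all nodes, nothing is left after block 0. We now estimate how these shifts change the probability of a run.

Let $\nabla_i$ be the gradient in block $i$. The first-order effect of the shift of block $i$ for $\varphi$ is
$$S_i(\varphi):=\sum_{v\in Q}\Big\langle\nabla_i\ln q(z_v),\frac{H_v-H_{\pi(v)}}{\sigma_v}\Big\rangle+(d-1)\sum_{v\in Q\cap A_i}\frac{h_v}{R_v^i}.$$
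Define
$$\Lambda_{Q,0}:=0,\qquad\Lambda_{Q,i+1}(\varphi):=S_i(\varphi)+\Lambda_{Q,i}(\mathcal L_i\varphi)\quad(i<j).$$
For a given run, $\Lambda_{Q,i}(\varphi)$ is a linear combination of the values $\varphi_v$, $v\in Q$. It therefore also applies to vector-valued fields.

Suppose that $\varphi$ vanishes on $\bar Q\cap A_i$. The shifts of blocks with index less than $i$, and the linearized residuals they produce, can then be computed separately on each $i$-patch $Q'$ of $Q$, and they vanish on $\bar Q\cap A_i$. Hence
$$\Lambda_{Q,i}(\varphi)=\sum_{Q'}\Lambda_{Q',i}(\varphi).\tag{5}$$

Let $\mathcal G_j^+$ be the event that $\mathcal G_j$ holds and that, for $1\le i<j$, every $i$-patch $Q'$ with top $u'$ satisfies
$$|\Lambda_{Q',i}(\Psi^{i,u'})|\le\sqrt{dK^{i-1}(|Q'|+B^i)}.\tag{6}$$

Fix $1\le j\le k$, a label $(u,I,w)$ with region $Q$, and a real $j$-causal field $\psi$. The *$\psi$-run* is the run of the same algorithm with two changes.

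- For $v\in Q$, the report is $y_v=\text{Cones}(x_v)+\psi_v$.
- If $w\in Q$, the children of $w$ are generated around the point obtained from $x_w$ by adding $(\psi_w/a_{j-1})\hat x_w^{j-1}$ to block $j-1$.

Both changes use only information available at the time, so this defines a probability law $\mathsf P^\psi$.

**Lemma 5.** *Let $K\ge2C_1^2$ and $\alpha,W>0$. Let $\mathcal A\subseteq\mathcal G_j^+$ be an event on which $Q$ is a $j$-patch, $\psi$ is $(j,\alpha)$-regular on $Q$, and*
$$\alpha^2K^{j-1}(|Q|+B^j)\le W.$$
*Then the following hold with an absolute constant $C_2$.*

(a) *If $W\le b$, every event $\mathcal B$ determined by the reports and the blocks $j,\dots,k$ satisfies*
$$\mathsf P^\psi\{\mathcal B\}\ge\mathsf E\big[\mathbf 1_{\mathcal A\cap\mathcal B}\exp(\Lambda_{Q,j}(\psi)-C_2W)\big].$$

(b) *For any $W$,*
$$\mathsf P\big\{\mathcal A\text{ and }|\Lambda_{Q,j}(\psi)|>(C_2+1)\sqrt{bW}\big\}\le2e^{-b}.$$

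*Proof.* Part (b) follows by applying (a) to $\pm\sqrt{b/W}\,\psi$, with $\mathcal B$ the sure event, and using Markov's inequality. We prove (a).

*The shifts.* Take a run in $\mathcal A$ and put $N:=|Q|+B^j$ and $\varphi^{j-1}:=\psi$. For $i=j-1,\dots,0$, let $H^i$ be the shift of block $i$ for $\varphi^i$, with radial amounts $h^i$, and let $\varphi^{i-1}$ be the residual.

Put $\alpha_i:=C_1^{j-1-i}\alpha$ and $\gamma_i:=\alpha_i/a_i$. Since $a_i^{-2}=K^iB^i$ and $K\ge2C_1^2$,
$$\gamma_i^2N/B^i=\alpha_i^2K^iN\le2^{-(j-1-i)}W.\tag{7}$$
In particular $\gamma_i^2\le b$. By induction, $\varphi^i$ is $(i+1,\alpha_i)$-regular and Lemma 4 applies at every stage.

For $v\in Q$, obtain $x'_v$ from $x_v$ by adding $H_v^i$ to block $i$ for all $i<j$. For $v\notin Q$, put $x'_v:=x_v$. The last residual is zero, which means that
$$\text{Cones}(x'_v)+\psi_v=\text{Cones}(x_v)\qquad(v\in Q).$$
By induction on $v$, the sequence $x'$ is thus an outcome of the $\psi$-run with the same reports, the same tree and the same blocks $j,\dots,k$.

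At $w$ only block $j-1$ is moved, and the $\psi$-run undoes this movement for the children of $w$. So the mutation vectors of the $\psi$-run satisfy $z'_v=z_v$ outside $Q$. For $v\in Q$, block $i<j$ of $z'_v-z_v$ equals $(H_v^i-H_{\pi(v)}^i)/\sigma_v$.

*The change of variables.* Describe runs by the coordinates $(y_v,\hat x_v^0,x_v^1,\dots,x_v^k)_{1\le v\le T}$. In both processes, $y_v$ is $R_v^0$ plus terms that do not depend on $x_v^0$. So each process has density
$$\prod_v\sigma_v^{-m}\,q(z_v)\,(R_v^0)^{d-1},$$
with $z_v$ and $R_v^0$ computed from the coordinates by the rules of that process.

Fix all reports, all directions $\hat x_v^0$, and the blocks $j,\dots,k$. This fixes the tree, the $\sigma_v$, the sets $A_i$ and $\psi$. Order the remaining variables as follows: block $j-1$ at the nodes of $A_{j-1}$, then block $j-1$ at the other nodes, then block $j-2$ in the same way, and so on down to block 1.

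In this order the map $x\mapsto x'$ is triangular. At $v\in Q\cap A_i$, the vector $x_v^i$ is moved radially by an amount $h_v^i$ that depends only on earlier variables. Every other variable is translated by a vector that depends only on earlier variables.

Consider the open set on which all $x_v^i$ and $x_v^i+H_v^i$ are nonzero and all $R_v^i+h_v^i$ are positive. By Lemma 4 it contains the runs in $\mathcal A$. On it the map is smooth and injective, and each radial move contributes $(1+h_v^i/R_v^i)^{d-1}$ to the Jacobian. For block 0, the same factor comes from the density.

The map preserves $\mathcal B$. Therefore $\mathsf P^\psi\{\mathcal B\}\ge\mathsf E[\mathbf 1_{\mathcal A\cap\mathcal B}\,e^\Delta]$, where
$$\Delta:=\sum_{v\in Q}\ln\frac{q(z'_v)}{q(z_v)}+(d-1)\sum_{i<j}\ \sum_{v\in Q\cap A_i}\ln\Big(1+\frac{h_v^i}{R_v^i}\Big).$$

*The estimate.* By Lemma 4(a), (4) and (7),
$$\sum_v|z'_v-z_v|^2\le CW,\qquad d\sum_{i<j}\ \sum_{v\in Q\cap A_i}(h_v^i/R_v^i)^2\le CW.$$
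As $W=o(n)$ and $|z_v|^2\le n/3$, inequality (2) applies. Together with $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, it gives
$$\Delta\ge\sum_{i<j}S_i(\varphi^i)-CW.$$

Put $r^i:=\varphi^{i-1}-\mathcal L_i\varphi^i$. The recursion for $\Lambda$ telescopes to
$$\sum_{i<j}S_i(\varphi^i)=\Lambda_{Q,j}(\psi)+\sum_{i=1}^{j-1}\Lambda_{Q,i}(r^i).$$
The field $r^i$ vanishes on $\bar Q\cap A_i$. Using (5), Lemma 4(c) and (6), and then Cauchy–Schwarz with (4), we find
$$|\Lambda_{Q,i}(r^i)|\le Ca_i\gamma_i^2K^{(i-1)/2}\sum_{Q'}\sqrt{|Q'|+B^i}\le Ca_i\gamma_i^2K^{(i-1)/2}\frac N{B^{i/2}}\le C\gamma_i^2\frac N{B^i}.$$
By (7), these terms add up to at most $CW$. Hence $\Delta\ge\Lambda_{Q,j}(\psi)-C_2W$. □

Lemma 5 for index $j$ assumes (6) only for smaller indices. It can therefore be used to establish (6) inductively.

**Lemma 6.** *If $K\ge2C_1^2$ and $1\le j\le k$, then $\mathsf P\{\mathcal G_j\setminus\mathcal G_j^+\}\le CnT^5e^{-b}$.*

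*Proof.* On $\mathcal G_j\setminus\mathcal G_j^+$, let $i$ be the least index for which (6) fails. Then $\mathcal G_i^+$ and $\mathcal G_{i+1}$ hold.

Fix $i$, a label with top $u'$ and region $Q'$, and a value of $|Q'|$. There are at most $CnT^5$ choices. Let $\mathcal A$ be the event that $\mathcal G_i^+$ and $\mathcal G_{i+1}$ hold and that $Q'$ is an $i$-patch of this size violating (6). It suffices to show that $\mathsf P\{\mathcal A\}\le8e^{-b}$.

Let $\xi_1,\xi_2,\dots$ be standard normal variables, independent of each other and of the run. In an orthonormal basis put
$$\psi_v:=\sum_l\xi_l\,(\Psi_v^{i,u'})_l,$$
with value 0 if the series diverges. For every fixed $\xi$, this is a real $i$-causal field.

Now fix a run in $\mathcal A$. The series converge for almost all $\xi$. Since $\Psi^{i,u'}$ is $(i,C)$-regular, $\psi$ is $(i,C\sqrt b)$-regular on $Q'$ with $\xi$-probability at least $1-2T^2e^{-b/2}$. Also, $\Lambda_{Q',i}(\psi)$ is a centered normal variable with standard deviation $|\Lambda_{Q',i}(\Psi^{i,u'})|$.

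Put $W:=C^2bK^{i-1}(|Q'|+B^i)$, with the constant $C$ from the regularity bound. With $\xi$-probability at least $1/4$, the field $\psi$ is regular as stated and
$$|\Lambda_{Q',i}(\psi)|>\sqrt{dK^{i-1}(|Q'|+B^i)}\ge(C_2+1)\sqrt{bW}.$$
The last step uses $b=o(\sqrt d)$. For every fixed $\xi$, Lemma 5(b) shows that the runs in $\mathcal A$ with these two properties have probability at most $2e^{-b}$. Fubini's theorem gives $\mathsf P\{\mathcal A\}/4\le2e^{-b}$. □

## 6 Gain in multiple steps / Runtime

We now show that selection has almost no effect on block $j$ within $B^j$ steps. The idea is to replace its contribution to the fitness by a value the algorithm could have computed itself.

**Lemma 7.** *If $K$ and $C_0$ are sufficiently large absolute constants, then $\mathsf P\{\neg\mathcal G_{k+1}\}\le e^{-b/1024}$.*

*Proof.* Choose $K\ge\max\{50,2C_1^2\}$ so that
$$(C_2+1)\sqrt{50/K}+50C_2/K\le1/512.\tag{8}$$
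Let $p_j$ be the supremum of $\mathsf P\{\neg\mathcal G_j\}$ over all algorithms, all start points with nonzero blocks, and all run lengths up to $T$. Fix $1\le j\le k$. We bound $p_{j+1}$ in terms of $p_j$.

*Short runs.* Consider a run of $t\le\min\{B^j,T\}$ steps. Then $A_j=\{0\}$, and $Q=\{1,\dots,t\}$ is a $j$-patch with label $(0,\{1,\dots,t\},\infty)$.

Let $\mathcal B$ be the event that all pairs ending before $t$ and the pair $(\pi(t),t)$ are $j$-typical, but some pair ending in $t$ is not. It is determined by the reports and block $j$. Omitting the index $j$ from $R$, put
$$\bar R_v:=\sqrt{R_0^2+d\,s(0,v)},\qquad\psi_v:=a_j(\bar R_v-R_v).$$
This field is $j$-causal. In the $\psi$-run the term $a_jR_v$ of each report is replaced by $a_j\bar R_v$, which is a function of the earlier reports. So Lemma 1(b) gives
$$\mathsf P^\psi\{\mathcal B\}\le CT^2e^{-b/256}.$$

We claim that $\psi$ is $(j,5a_j\sqrt b)$-regular on the event $\mathcal B$. Let $(v',v)$ be a $j$-typical pair, $s:=s(v',v)$, and $F(\rho):=\sqrt{\rho^2+ds}-\rho$. Then
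$$\bar R_v-\bar R_{v'}=F(\bar R_{v'}),\qquad|R_v-R_{v'}-F(R_{v'})|\le\sqrt{bs}.$$
Since $v'<t$, either $v'=0$ or $(0,v')$ is typical. Thus $|R_{v'}-\bar R_{v'}|\le\delta\bar R_{v'}$. From $|F'(\rho)|\le\sqrt{ds}/\rho$ we get
$$|F(R_{v'})-F(\bar R_{v'})|\le\frac\delta{1-\delta}\sqrt{ds}\le2\sqrt{bs}.$$
Hence $|\psi_v-\psi_{v'}|\le3a_j\sqrt{bs}$. Every other pair ends in $t$ and splits at $\pi(t)$ into two typical pairs. Since $3\sqrt2<5$, the claim follows.

So Lemma 5 applies to $\mathcal A:=\mathcal G_j^+\cap\mathcal B$ with
$$W:=25a_j^2b\cdot K^{j-1}\cdot2B^j=50b/K\le b.$$
By Lemma 5(b) and (8), we have $\Lambda_{Q,j}(\psi)-C_2W\ge-b/512$ on $\mathcal A$, outside a set of probability at most $2e^{-b}$. Lemma 5(a) now yields
$$\mathsf P\{\mathcal G_j^+\cap\mathcal B\}\le2e^{-b}+e^{b/512}\,\mathsf P^\psi\{\mathcal B\}\le CT^2e^{-b/512}.$$

If the first pair that is not $j$-typical appears at step $t$, then either $\mathcal B$ occurs or $\mathcal G_j$ fails for the first $t$ steps. Sum over $t$ and use Lemma 6. A run of at most $\min\{B^j,T\}$ steps therefore contains a pair that is not $j$-typical with probability at most
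$$T\big(p_j+CnT^5e^{-b/512}\big).\tag{9}$$

*Long runs.* Fix a node $u$ of an arbitrary run. After step $u$, draw mutation vectors from two independent sequences. Use the next vector of the first sequence when the parent is in the subtree of $u$, and the next vector of the second otherwise. This does not change the law of the run.

Condition on $x_0,\dots,x_u$ and on the second sequence. Everything that happens outside the subtree is then a function of the values reported so far inside it. So the subtree is grown by a deterministic mutation-only algorithm started at $x_u$. If that algorithm stops early, we append arbitrary steps.

Every $j$-young pair $(u,v)$ lies within its first $\min\{\lfloor B^j\rfloor,T\}$ steps, so (9) applies. Summing over $u$ gives
$$p_{j+1}\le p_j+T^2\big(p_j+CnT^5e^{-b/512}\big).$$
With Lemma 1(a), we obtain $p_{k+1}\le(nT)^{C(k+1)}e^{-b/512}$. By (1), this is at most $e^{-b/1024}$ if $C_0$ is large enough. □

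**Theorem 1.** *There are absolute constants $K$, $C_0$ and $n_0$ with the following property. Let $n\ge n_0$, let (1) hold, and let any mutation-only algorithm make $T$ steps on Cones from a point whose blocks are all nonzero. With probability at least $1-e^{-b/1024}$, every search point $x_v$ and each of its ancestors $x_u$ satisfy*
$$|x_v^k|\ge|x_u^k|\cdot\exp\Big(-\frac{4b}d\Big(1+\frac{4T}{B^k}\Big)\Big).$$

*Proof.* By Lemma 7 we may assume $\mathcal G_{k+1}$. Lemma 2 gives
$$|A_k|\le1+\sum_{i\ge k}2T/B^i\le1+4T/B^k.$$
The path from $u$ to $v$ splits into at most $|A_k|$ pairs that are $k$-direct. By Lemma 3(a), it splits into at most $4|A_k|$ pairs that are $k$-typical. By (3), each of these multiplies $R^k$ by at least $\sqrt{1-\delta^2}\ge e^{-b/d}$. □

Choosing the parameters gives the main result.

**Theorem 2.** *There are positive absolute constants $c$, $C$, $\varepsilon_0$ and $n_0$ such that the following holds for $n\ge n_0$ and $2^{-n^{1/10}}\le\varepsilon\le\varepsilon_0$. There is a convex instance with $f=\text{Cones}/2$, depending only on $n$ and $\varepsilon$, on which every mutation-only algorithm has runtime greater than*
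$$c\cdot\frac n{\ln n}\cdot\varepsilon^{-2+C/\ln n}$$
*with probability at least $1-1/n$.*

*Proof.* Put $L:=1/(9\varepsilon)$, with $\varepsilon_0$ so small that $L^2\ge2K$. Let $k$ be the least integer with $L^2\le(Kn^{1/4})^k$, and set
$$M:=L^{1/k},\qquad B:=M^2/K,\qquad b:=C_0(k+1)\ln(n^2L^2),\qquad T:=\Big\lfloor\frac{dB^k}{32b}\Big\rfloor.$$

We check (1). Clearly $B\le n^{1/4}$. If $k=1$, then $B\ge2$ by the choice of $\varepsilon_0$. If $k\ge2$, minimality gives $M^2>(Kn^{1/4})^{1/2}\ge2K$. Moreover,
$$k\le1+8\ln L/\ln n\le n^{1/10},\qquad b\le Ck^2\ln n\le n^{1/4},\qquad1\le T\le nL^2.$$

The function $f$ is convex with minimum $f(0)=0$. It is 1-Lipschitz because $\sum_ja_j^2\le2$. Take any $x_0$ with nonzero blocks, $|x_0|\le1$ and $|x_0^k|\ge1/2$.

The exponential factor in Theorem 1 is at least $\exp(-1/2-4b/d)\ge1/2$. We may take $C_0\ge1024$. Then, with probability at least $1-1/n$, all $v\le T$ satisfy
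$$f(x_v)\ge\frac{|x_v^k|}{2L}\ge\frac1{8L}>\varepsilon.$$

Finally, $B^k=L^2/K^k$ gives
$$T\ge\frac{c\,nL^2}{k^3K^k\ln n},\qquad\text{where}\qquad k^3K^k\le(8K)^k\le8K\cdot L^{8\ln(8K)/\ln n}.\qquad\square$$

The minimizers of Cones form a subspace, but this is inessential. Consider the event $\mathcal G_{k+1}$ in the proof above, now with all $n$ coordinates restored. For every $e\in(0,v]$, the first bound in (3) and Theorem 1 give $\sigma_e\le2R_e^k\le4R_v^k$. Hence $|x_v|\le8T\sqrt n\,R_v^k$. On this event the run is unchanged if $f$ is replaced by
$$\max\{f(x),\ |x|/(16LT\sqrt n)\}.$$
So the bound of Theorem 2 also holds for a norm, whose minimizer is unique.

Next we show that the bound is nearly attained. The order $n/\varepsilon^2$ is known for methods that estimate gradients from two evaluations (Shamir (2017)), but those reuse directions. The (1,2) ES is mutation-only. It generates two mutants of its current point and continues from the better one, breaking ties at random.

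**Theorem 3.** *Let $n\ge3$ and $0<\varepsilon\le1$. On every convex instance, the (1,2) ES with the fixed scaling factor $\sigma=\varepsilon/(20000\,n)$ has expected runtime $O(n/\varepsilon^2)$.*

*Proof.* Translate so that $0$ is a minimizer with $|x_0|\le1$. Suppose that the current point $x$ is not $\varepsilon$-optimal. Then $\theta:=\varepsilon/(2|x|)<1/2$. Put $F(z):=f(x+\sigma z)$ and $t(z):=\langle z,\hat x\rangle$, and let $z^*:=z-2t(z)\hat x$ be the reflection of $z$.

For $t(z)\le0$, convexity along the line through $\sigma z$ and $x+\sigma z$ gives
$$F(z^*)-F(z)\ge2|t|\sigma\,\frac{f(x+\sigma z)-f(\sigma z)}{|x|}\ge2|t|\sigma\,\frac{\varepsilon-2\sigma\sqrt n}{|x|}\ge2|t|\sigma\theta.$$

Let $z,z'$ be the two mutation vectors and $\zeta$ the selected one. Let $g(z)$ be the probability, given $z$, that $z$ is selected. By reflection symmetry,
$$-\mathsf E[t(\zeta)]=2\,\mathsf E\big[\mathbf 1_{\{t<0\}}\,|t|\,(g(z)-g(z^*))\big],$$
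and the integrand is nonnegative.

Let $U:=\{z\mid t(z)\le-1/2,\ |F(z)-\mathsf EF|\le8\sigma\}$. Since $\mathsf Et^2=1$ and $\mathsf Et^4\le3$, the Paley–Zygmund inequality gives $\mathsf P\{t\le-1/2\}\ge3/32$. Since $\mathsf{Var}[F]\le2\sigma^2$ (Appendix A), Chebyshev's inequality then gives $\mathsf P\{U\}\ge1/16$.

For fixed $z\in U$ we have $F(z^*)\ge F(z)+\sigma\theta$, so
$$g(z)-g(z^*)\ge\mathsf P\{0<F(z')-F(z)<\sigma\theta\}+\tfrac12\mathsf P\{F(z')=F(z)\}.$$
The set $F(U)$ is covered by at most $17/\theta$ disjoint half-open intervals of length $\sigma\theta$. By symmetry in $z,z'$ and Cauchy–Schwarz,
$$-\mathsf E[t(\zeta)]\ge\tfrac12\mathsf P\{z,z'\in U,\ |F(z)-F(z')|<\sigma\theta\}\ge\frac\theta{2\cdot17\cdot16^2}=\frac\theta{8704}.$$
Consequently,
$$\mathsf E|x+\sigma\zeta|^2-|x|^2\le-\frac{\sigma\varepsilon}{8704}+n\sigma^2\le-\frac{\sigma\varepsilon}{20000}.$$
The squared distance starts at no more than 1 and is nonnegative. By additive drift, the expected number of generations is at most $20000^2\,n/\varepsilon^2$. □

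Thus, for polynomially small $\varepsilon\le\varepsilon_0$, no mutation-only algorithm improves on the worst-case runtime of the (1,2) ES by more than a factor of $O(\log n)$.

A *line recombination* is a step that generates and evaluates $\lambda x_u+(1-\lambda)x_v$. The algorithm chooses the earlier nodes $u,v$ and the real number $\lambda$, still seeing only fitness values.

**Theorem 4.** *Let $0<\varepsilon\le1/2$. There is an algorithm using isotropic mutation and line recombination that, on every convex instance, has runtime polynomial in $n$ and $\log(1/\varepsilon)$ with probability $1-O(1/n)$.*

*Proof.* Generate $x_0+g_1,\dots,x_0+g_n$ by standard Gaussian mutations, and let $G$ have columns $g_i$. With probability $1-O(1/n)$ we have $\|G\|\le n^2$, by Markov's inequality for the squared Frobenius norm. With probability $1-O(1/n)$ we also have $\|G^{-1}\|\le n^3$, because the length of each row of $G^{-1}$ is distributed as the reciprocal absolute value of a standard normal variable.

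In this case $\beta\mapsto f(x_0+G\beta)$ is convex and $n^2$-Lipschitz and has a minimizer in the ball of radius $n^3$. For any $\beta$, at most $2n$ line recombinations generate $x_0+G\beta$: form the points $x_0+n\beta_ig_i$, and then their running averages.

A convex function with Lipschitz constant $\lambda_0\ge1$ can be minimized to accuracy $\varepsilon$ over a ball of radius $r\ge1$ using a number of values polynomial in $n$ and $\log(\lambda_0r/\varepsilon)$ (Grötschel, Lovász, and Schrijver (1988), Section 4.3). Run this method in the variable $\beta$ and generate the point it returns. □

This algorithm simulates the ellipsoid method, so Theorem 4 says nothing about the speed of the recombinative strategies used in practice. It shows what the operator makes possible. At $\varepsilon=2^{-n^{1/10}}$, the runtime is polynomial in $n$ with recombination, whereas without it the instance of Theorem 2 requires $2^{(2-o(1))n^{1/10}}$ steps.

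Our proof uses that a cone has the same slope at every distance from its tip. It does not cover smooth functions, and we leave open whether a comparable bound holds for convex quadratic forms.

## A Proof of Lemma 1

We use a standard consequence of the Poincaré and logarithmic Sobolev inequalities on the sphere and their tensorization (Ledoux (2001), Chapters 3 and 5). Let $\omega_1,\dots,\omega_p$ be independent and uniform on the unit sphere of $\mathbb R^\nu$, $\nu\ge3$. Let $F$ be 1-Lipschitz, $Y:=F(\sum_e\ell_e\omega_e)$ and $V:=\sum_e\ell_e^2$. Then
$$\mathsf{Var}[Y]\le\frac V{\nu-1},\qquad\mathsf P\{|Y-\mathsf EY|\ge t\}\le2\exp\Big(-\frac{(\nu-1)t^2}{2V}\Big).$$
If $Y\ge0$, then $|\mathsf EY-\sqrt{\mathsf EY^2}|\le\sqrt{\mathsf{Var}[Y]}$. Taking $t=\frac18\sqrt{bV/\nu}$ and $b\ge128$, we obtain
$$\big|Y-\sqrt{\mathsf EY^2}\big|\le\tfrac14\sqrt{bV/\nu}\quad\text{with probability at least }1-2e^{-b/256}.\tag{10}$$

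*Part (b).* Apply (10) with $\nu=n$ to the length of block $j$ of each mutation vector. Except with probability $2Te^{-b/256}$,
$$\big||z_v^j|-\sqrt d\big|\le\sqrt b/4\qquad\text{for all }v.$$
Condition on these lengths and on all other blocks of all $z_v$. By assumption, this fixes the reports, and hence the tree and the $\sigma_v$. The directions of the $z_v^j$ remain independent and uniform.

For a pair $(u,v)$, put $s:=s(u,v)$ and $V:=\sum_{e\in(u,v]}\sigma_e^2|z_e^j|^2$. The triangle inequality gives $|\sqrt V-\sqrt{ds}|\le\sqrt{bs}/4$, and so $V\le2ds$.

Given $x_u^j$, the second moment of $R_v^j$ is $(R_u^j)^2+V$, and that of $|x_v^j-x_u^j|$ is $V$. Two applications of (10) with $\nu=d$ show that, except with probability $4e^{-b/256}$, both quantities are within $\sqrt{2bs}/4$ of the square roots of their second moments. The pair is then $j$-typical. A union bound over at most $T^2$ pairs proves (b).

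*Part (a).* Given the past, the parent and the scaling factor of the next step are fixed. So the calculation above applies to every single edge and every block. In addition, (10) shows that the first $m$ coordinates of $z_v$ have length at most $\sqrt m+\sqrt b/4\le\sqrt{n/3}$, except with probability $2e^{-b/256}$. Every 0-young pair is an edge. A union bound over all steps and blocks proves (a). □

## B Completing the proof of Lemma 4

The block index $i$ is omitted from $x$, $\hat x$ and $R$. Tensor products carry the Euclidean (Frobenius) norm.

*Construction of the field.* For $v$ in the subtree of $u'$, define $\kappa_v\in\mathbb R^{\{0,\dots,T\}}$ by
$$(\kappa_v)_0:=\frac{R_{u'}}{R_v},\qquad(\kappa_v)_e:=\frac{\sqrt d\,\sigma_e}{R_v}\quad\text{for }e\in(u',v],$$
with all other entries zero. Put
$$g_v:=(\hat x_v\otimes\kappa_v)\oplus(\kappa_v\otimes\kappa_v),\qquad\Theta(g):=\bigoplus_{p\ge1}(g/10)^{\otimes p}\quad\text{for }|g|\le5,$$
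and $\Theta(g):=0$ for $|g|>5$. On the ball $|g|\le5$, the map $\Theta$ is bounded by 1 and has Lipschitz constant at most $\sum_pp\,2^{1-p}/10<1$. Define
$$\Psi_v^{i,u'}:=\frac{R_v\,\Theta(g_v)-R_{u'}\,\Theta(g_{u'})}{\sqrt d}.$$
Set the field to zero outside the subtree of $u'$, and also in the null event that a radius vanishes. The value at $v$ uses only block $i$ and the algorithm's choices up to step $v$. So the field is $i$-causal, and it vanishes at $u'$.

*Regularity.* Assume $\mathcal G_{i+1}$, and let $Q'$ be an $i$-patch with top $u'$. For $v\in\bar Q'$, Lemma 3(b) gives
$$|\kappa_v|^2=\frac{R_{u'}^2+d\,s(u',v)}{R_v^2}\le4,$$
and hence $|g_v|<5$.

For a pair $(v',v)$ in $\bar Q'$, put $\lambda:=\sqrt{d\,s(v',v)}/R_v$. Lemma 3(a) gives
$$|R_v-R_{v'}|\le4\lambda R_v,\qquad|\hat x_v-\hat x_{v'}|\le8\lambda.$$
By definition, $|R_v\kappa_v-R_{v'}\kappa_{v'}|=\lambda R_v$. Therefore $|\kappa_v-\kappa_{v'}|\le9\lambda$ and $|g_v-g_{v'}|\le C\lambda$. It follows that
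$$|\Psi_v^{i,u'}-\Psi_{v'}^{i,u'}|\le\frac{R_v|g_v-g_{v'}|+|R_v-R_{v'}|}{\sqrt d}\le C\sqrt{s(v',v)}.\tag{11}$$

*Parts (b) and (c).* Let $Q'$ be an $i$-patch of $Q$ with label $(u',I',w')$. Define a $d\times(T+1)$ matrix $D$ as follows. Column 0 is $\sqrt d\,H_{u'}/R_{u'}$. If $w'\ne\infty$, column $e\in(u',w']$ is $\sigma_e(H_{w'}-H_{u'})/s(u',w')$. All other columns are zero.

By part (a), $|D|\le18\gamma$. By the definition of the shift, $D\kappa_v=\sqrt d\,H_v/R_v$ for $v\in\bar Q'$. Hence
$$|x_v+H_v|=R_v\sqrt{1+\langle\Xi,g_v\rangle},\qquad\Xi:=\frac{2D}{\sqrt d}\oplus\frac{D^{\mathsf T}D}d.$$
Since $\gamma\le\sqrt b$, we have $|\Xi|\le C\gamma/\sqrt d\le1/20$. In particular, $x_v+H_v\ne0$. The binomial series gives
$$|x_v+H_v|-R_v=\Big\langle Y,\frac{R_v\Theta(g_v)}{\sqrt d}\Big\rangle,\qquad Y:=\sqrt d\,\bigoplus_{p\ge1}\binom{1/2}p(10\,\Xi)^{\otimes p},\tag{12}$$
where $|Y|\le C\gamma$.

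At a node of $\bar Q\cap A_i$, the shift is radial and $|h_v|\le R_v/2$. So both $\varphi'$ and $\mathcal L_i\varphi$ vanish there.

Every $i$-direct pair $(v',v)$ in $\bar Q$ lies in $\bar Q'$ for the $i$-patch $Q'$ containing $v$. Along this pair, $\varphi$ changes by at most $\alpha\sqrt{s(v',v)}$. By (11) and (12), $\varphi'-\varphi$ changes by at most
$$Ca_i\gamma\sqrt{s(v',v)}=C\alpha\sqrt{s(v',v)}.$$
This proves (b).

In (12), the linear term $\langle\hat x_v,H_v\rangle$ is exactly the contribution of $2D/\sqrt d$ to the summand $p=1$. Let $Y'$ be $Y$ with this contribution deleted. Then
$$|Y'|\le C\sqrt d\,\big(|D|^2/d+|\Xi|^2\big)\le C\gamma^2/\sqrt d,$$
and on $\bar Q'$,
$$\varphi'_v-(\mathcal L_i\varphi)_v=a_i\Big\langle Y',\frac{R_v\Theta(g_v)}{\sqrt d}\Big\rangle.$$
The left side vanishes at $v=u'$. Subtracting the identity at $u'$ proves (c) with $Z:=a_iY'$. □
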